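# Max-Sum solves the closest vector problem on random cycle codes up to a polylogarithmic error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closest vector problem for cycle codes, the binary linear systems in which each variable enters at most two equations. Braunstein, Budzynski, Crotti and Ricci-Tersenghi proved that Max-Sum returns the optimum provided that it converges and that its beliefs decide every variable. We determine what happens without these two conditions. With damping and a small random perturbation of the fields, Max-Sum converges on every instance, and the undecided variables form disjoint frustrated cycles. Our main result is that a random code has very few such cycles, whatever the degrees and the reference vector. When the variables have degree two and the checks have bounded degree at least three, Max-Sum followed by a simple repair finds a codeword whose Hamming distance to the reference is within $O(\log^3 n)$ of the minimum. For these ensembles we also prove a formula for the limiting distortion. It is replica symmetric, but it requires half-integer cavity fields at high rates, where the integer solution had been observed to fail.

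## I. Introduction

Given a binary linear code of length $n$ and a reference vector, the Closest Vector Problem (CVP) asks for a codeword at minimum Hamming distance from that vector. For cycle codes it is a minimum $T$-join problem and can be solved in polynomial time [2]. These codes are therefore a natural place to ask how exact the zero-temperature cavity equations, or Max-Sum equations, really are.

Braunstein, Budzynski, Crotti and Ricci-Tersenghi [1, Sec. III B] gave a conditional answer. Suppose that the optimum has been made unique by a small random field, and that Max-Sum has converged with nonzero beliefs. Then the signs of the beliefs give the optimum. They also report that Max-Sum does not always converge, and there are instances on which every fixed point has vanishing beliefs (Sec. III B). Their theorem does not cover these cases.

We give an unconditional answer. On every instance, damped Max-Sum converges and decides all variables except those on a number $K$ of disjoint cycles. Its error is controlled by $K$, and $K=0$ is the case treated in [1] (Theorem 1). On a random code with arbitrary degrees, $K=O(J\log n)$, where $J\ge1$ is the cutoff on the messages (Theorem 2). Taking $J$ of the order of the diameter gives an additive error $O(\log^3n)$ on a quantity that is typically of order $n$.

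### A. Compression

In lossy compression the reference vector is a uniformly random source word. The figure of merit is the distortion, its average normalized distance to the code. In [1] the distortion of random cycle codes was predicted from the Replica Symmetric (RS) equations with integer fields. The prediction disagreed with exact optimization at rates above $0.6$. The cause was left open, replica symmetry breaking being one of the candidates.

We compute the limiting distortion for all bounded check degrees at least three (Theorem 3). It is always given by a solution of the RS equations. One has to allow half-integer fields and select the solution of largest energy.

### B. Relation with previous works

Rigorous work on cycle codes has mostly concerned channel decoding. It includes the analysis of min-sum by computation trees [3], the half-integrality of the linear programming relaxation [4], the Bethe formula for the conditional entropy at high noise [5], and recent results on thresholds and hardness over larger fields [6].

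Theorem 1 has close relatives for matchings. There Max-Sum is exact when the relaxation has a unique, integral optimum [7, 8], and annealed belief propagation finds a maximum fractional matching [9]. The closest is the work of Bayati, Borgs, Chayes, Kanoria and Montanari [10] on a damped bargaining dynamics. From it we take the use of nonexpansiveness, and the plan of relating exact and approximate fixed points to a relaxation. Reading a fixed point as a lower bound on the energy follows [11], and Appendix A uses the isolation argument of [12].

Theorem 2 is the main new ingredient. At bounded degrees, half-integrality and the scarcity of short cycles give only $K=O(n/\log n)$, and we know of no better published bound for these codes. The role of odd cycles in the finite-size corrections of random matchings was studied by physics methods in [14, 15]. Our strategy recalls Karp's patching algorithm [13], which uses the fact that a random permutation has few cycles. There the permutation is uniform by symmetry, while here it appears only after a change of variables.

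Theorem 3 uses Aldous's comparison argument on an infinite tree [16]. The need to select among several RS solutions is familiar from maximum matchings [18, 19].

### C. Organization

Section II defines the model. Section III describes the fixed points on an arbitrary instance, and Section IV counts the frustrated cycles of a random code. Section V derives the distortion. Appendix A bounds the number of iterations.

## II. Definition of the model and Max-Sum equations

### A. Definition of the model

The factor graph has $n$ variables, each of degree one (a *leaf*) or two, and $m$ checks of positive degree. Double edges are allowed. We write $\partial a$ for the set of edges at check $a$. If the variable of an edge $e$ has degree two, $\bar e$ denotes its other edge. A quantity indexed by a variable may also be indexed by one of its edges.

A configuration $\sigma\in\{\pm1\}^n$ violates $a$ if $\prod_{e\in\partial a}\sigma_e=-1$. It is a codeword if the number $v(\sigma)$ of violated checks is zero. The reference vector is $\tau\in\{\pm1\}^n$. Let $d(\sigma)=\#\{i:\sigma_i\ne\tau_i\}$, and let $d_{\min}$ be the minimum of $d$ over codewords. As in [1], we use the softened energy

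$$E_J(\sigma)=-\sum_i s_i\sigma_i+2J\,v(\sigma),\qquad J>0. \tag{1}$$

For $s=\tau$ a codeword has energy $2d(\sigma)-n$. We break ties by taking

$$s_i=\tau_i(1+\varepsilon\xi_i), \tag{2}$$

where the $\xi_i$ are independent exponential variables of mean one. Call $s$ *generic* if $s_1,\dots,s_n,J$ are linearly independent over $\mathbb Q$. For $\varepsilon>0$ the fields (2) are almost surely generic.

### B. Random ensemble of instances

Fix all the degrees. Give each check as many sockets as its degree, and attach the half-edges of the variables to the sockets by a uniformly random bijection, independent of $\xi$.

We call the ensemble *standard* if all variables have degree two and all check degrees lie between $3$ and a constant $k_{\max}$. The checks are then the vertices of a random multigraph whose edges are the variables. This multigraph is an expander with high probability [21]: for a constant $c>0$, every set $S$ of at most $m/2$ checks has at least $c|S|$ neighbors outside $S$. In particular its diameter is $O(\log n)$.

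### C. Max-Sum equations and Bethe energy

An edge $e=(i,a)$ carries a message $h_e$ towards the check and a message $u_e$ towards the variable. The Max-Sum equations are $u=\Phi(u)$, where

$$h_e=s_i+u_{\bar e},\qquad \Phi(u)_e=\Big(\prod_{f\in\partial a\setminus e}\operatorname{sign}h_f\Big)\min\Big(J,\min_{f\in\partial a\setminus e}|h_f|\Big). \tag{3}$$

For a leaf, $h_e=s_i$. The belief of $i$ is $b_i=h_e+u_e$, which does not depend on the choice of the edge $e$ at $i$. The Bethe energy is

$$E^B=\sum_aE_a+\sum_{i:\deg i=2}|b_i|,\qquad E_a=\min_{\sigma\in\{\pm1\}^{\partial a}}\Big(2J\,\mathbb I\Big[\prod_e\sigma_e=-1\Big]-\sum_e h_e\sigma_e\Big). \tag{4}$$

We iterate with damping, starting from arbitrary messages in $[-J,J]$:

$$u^{t+1}=\tfrac12\big(u^t+\Phi(u^t)\big). \tag{5}$$

In the proofs we replace each soft check by a hard check with one additional *auxiliary* leaf of field $J$. This leaves (3) unchanged and shifts both (1) and (4) by $-Jm$. We ignore this common shift.

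### D. Patterns

For $x\in\{-1,0,1\}^n$, let $\kappa_a$ be the product of the nonzero $x_e$ with $e\in\partial a$. We call $x$ a *pattern* if its zeros are variables of degree two forming vertex-disjoint cycles, and each of these cycles $C$ is *frustrated*:

$$\prod_{a\in C}\kappa_a=-1 .$$

The variables with $x_i=0$ are *undecided*. We define $E_J(x)$ by (1), where $v(x)$ counts the checks off the cycles with $\kappa_a=-1$. Spin configurations are the patterns without cycles.

We extend $x$ to the auxiliary leaf of $a$ by $\kappa_a$ if $a$ is off the cycles, and by $+1$ otherwise. At every check, $x$ is then a satisfying assignment or the average of two satisfying assignments.

## III. Max-Sum on an arbitrary cycle code

### A. A single check

Consider one hard check with at least two edges and incoming fields $h_e$. Put $u_e=\big(\prod_{f\ne e}\operatorname{sign}h_f\big)\min_{f\ne e}|h_f|$ and $b_e=h_e+u_e$. An assignment is *even* if $\prod_e\sigma_e=1$. It is *optimal* if it maximizes $\sum_eh_e\sigma_e$ among even assignments.

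**Lemma 1.** Let $\sigma$ be even, let $\sigma^*$ be optimal, and put $c_e=\sigma^*_eh_e$.

1. $\sigma_eu_e\ge\min_{f\ne e}\sigma_fh_f$.
2. $\sigma^*_eu_e=\min_{f\ne e}c_f$ and $\sigma_e^*b_e=|b_e|$.
3. $\sum_eh_e(\sigma_e^*-\sigma_e)\ge\frac12\sum_e(|b_e|-b_e\sigma_e)$, and both sides vanish if $\sigma$ is optimal.
4. Suppose some $b_e$ vanishes. Then at least two vanish, and there is $r\ge0$ such that $|h_e|=r$ when $b_e=0$, and $c_e>r$ otherwise.
5. Suppose exactly $b_e$ and $b_f$ vanish, and let $\kappa$ be the product of the signs of the other beliefs. Then $h_f=-\kappa h_e$, and both even completions of these signs are optimal.

*Proof.* For even $\sigma$ we have $\sigma_eu_e=\big(\prod_{f\ne e}\operatorname{sign}(\sigma_fh_f)\big)\min_{f\ne e}|h_f|$, which gives 1.

Flipping two spins of $\sigma^*$ shows that $c_e+c_f\ge0$ for $e\ne f$. So at most one $c_f$ is negative, and if one is, it has the smallest modulus. This gives the first identity in 2. The second follows because $\sigma_e^*b_e=c_e+\min_{f\ne e}c_f\ge0$.

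For 3, let $W$ be the set where $\sigma$ and $\sigma^*$ differ. The two sides equal $2\sum_Wc_e$ and $\sum_W|b_e|$. Since $|W|$ is even, we can split $W$ into pairs $\{e,f\}$. For each pair, both $|b_e|$ and $|b_f|$ are at most $c_e+c_f$. If $\sigma$ is optimal, the left side is zero and the right side is nonnegative.

Finally, order the edges so that $c_1\le c_2\le\cdots$. Then $|b_1|=c_1+c_2$, and $|b_e|=c_1+c_e$ for $e\ge2$. If a belief vanishes, then $c_2=-c_1$, and 4 holds with $r=c_2$. In 5 we have $c_f=-c_e$ and $\sigma_e^*\sigma_f^*=\kappa$, which gives both assertions. ∎

### B. Statement and proof

**Theorem 1.** Consider any cycle code, any real fields $s$, and any $J>0$.

(a) The iteration (5) converges to a fixed point.

(b) At every fixed point, $E^B\le E_J(x)$ for all patterns $x$.

(c) If $s$ is generic, then at every fixed point $x^*=\operatorname{sign}b$ is the unique pattern of minimum energy, and $E_J(x^*)=E^B$. Let $K$ be its number of cycles. Its zeros can be filled in, in linear time, to give a configuration $\hat\sigma$ with

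$$E^B\le\min_\sigma E_J(\sigma)\le E_J(\hat\sigma)\le E^B+2JK. \tag{6}$$

(d) Take the fields (2), let $0<\delta<1$, and put $\gamma=\delta\varepsilon/(8n^2)$. With probability at least $1-\delta$ the following holds for all $t\ge(30nJ/\gamma)^2$. The vector $x^*$ is obtained from the beliefs at time $t$ by setting to zero those of modulus below $\gamma/2$ and taking the signs of the others.

*Proof.* Part (d) is proved in Appendix A.

(a) Each coordinate of $\Phi$ is continuous and piecewise affine. On each piece it is constant, or it depends on a single coordinate with slope $\pm1$. So $\Phi$ maps the cube of messages to itself and is 1-Lipschitz for the sup norm.

The Baillon–Bruck bound [20] states that, for a 1-Lipschitz self-map of a convex set of diameter $L$ in a normed space, the iteration (5) satisfies $\|u^t-\Phi(u^t)\|\le2L/\sqrt{\pi t}$. Hence

$$\|u^t-\Phi(u^t)\|_\infty\le3J/\sqrt t . \tag{7}$$

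Any cluster point is therefore a fixed point. The distance from $u^t$ to a fixed point never increases, so the whole sequence converges.

(b) The inequality of Lemma 1(3) is affine in $\sigma$. It therefore applies to a pattern $x$ at every check:

$$-\sum_{e\in\partial a}h_ex_e\ \ge\ E_a+\frac12\sum_{e\in\partial a}(|b_e|-b_ex_e). \tag{8}$$

Sum over $a$, using $h_e+h_{\bar e}=s_i+b_i$ for variables of degree two and $h_e=s_i$ for leaves. This gives

$$E_J(x)\ \ge\ E^B+\frac12\sum_{\text{leaves }i}(|b_i|-b_ix_i)\ \ge\ E^B. \tag{9}$$

(c) Among the variables with zero belief, let $n_2$ have degree two, let $n_1$ be original leaves, and let $n_0$ be auxiliary leaves. Let $A$ be the set of checks they touch. By Lemma 1(4),

$$2|A|\le2n_2+n_1+n_0 .$$

The same lemma attaches a number $r_a$ to each $a\in A$. The field of a variable with zero belief is the sum of its messages $h_e$, each of which equals $\pm r_a$ for the corresponding check. Exactly $n_0$ checks have an auxiliary leaf with zero belief, and at these checks $r_a=J$. So $n_2+n_1$ of the fields $s_i$ lie in the rational span of $J$ and $|A|-n_0$ other numbers. Genericity gives

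$$n_2+n_1+n_0\le|A| .$$

The two inequalities force $n_1=n_0=0$, with exactly two edges of zero belief at every check of $A$. The zeros of $x^*$ thus form disjoint cycles.

At a check of $A$ the auxiliary leaf has $c_e>0$, so its sign is $+1$. By Lemma 1(5), along the cycles we have

$$h_f=-\kappa_ah_e\ \text{ at each check},\qquad h_e+h_{\bar e}=s_i\ \text{ at each variable}. \tag{10}$$

Going once around a cycle $C$ gives $h_e=\big(\prod_{a\in C}\kappa_a\big)h_e+\sum_{i\in C}\pm s_i$. By genericity the product cannot be $+1$. Hence $x^*$ is a pattern.

By Lemma 1(2) and (5), at each check $x^*$ is an optimal assignment or the average of two. So (8) and (9) are equalities for $x^*$, and $x^*$ has minimum energy. For generic $s$, distinct patterns have distinct energies, so the minimizer is unique.

Finally, choose one check on each cycle $C$. There are two opposite assignments of the variables of $C$ that satisfy its other checks. Take one with $\sum_{i\in C}s_i\sigma_i\ge0$. The energy increases by at most $2J$ per cycle, which proves (6). ∎

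The theorem of [1] follows from this proof, without any uniqueness assumption. A finite fixed point for hard constraints is also a fixed point for all large $J$. If no belief vanishes, then $\operatorname{sign}b$ is a codeword and gives equality in (9).

The case $K>0$ does occur. Take two cycles, each consisting of two checks and two variables with reference signs $+$ and $-$. Join a check of the first cycle to a check of the second by a variable with sign $-$. At $\varepsilon=0$ every codeword has energy $1$. The pattern equal to $-1$ on the bridge and $0$ elsewhere has energy $-1$. So for $J\ge4$ and a small generic perturbation, the ground state is unique, yet every fixed point has vanishing beliefs.

## IV. Random codes have few frustrated cycles

### A. Permutations with odd cycles

**Lemma 2.** Take a finite set of objects, of which $Q\ge1$ are called odd. Choose a permutation uniformly among those in which every cycle contains an odd number of odd objects. Its number of cycles $L$ satisfies $\mathbb E\,2^L\le\sqrt{8Q}$.

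*Proof.* Erase the other objects from the cycles. This leaves a permutation of $Q$ objects with $L$ cycles, all of odd length. Each such permutation has the same number of preimages, obtained by inserting the erased objects one at a time after an object already present. So it is uniformly distributed.

With weight $w$ per cycle, these permutations have exponential generating function

$$\exp\Big(w\sum_{\ell\text{ odd}}\frac{t^\ell}{\ell}\Big)=\Big(\frac{1+t}{1-t}\Big)^{w/2}.$$

For $w=2$ the coefficient of $t^Q$ is $2$. For $w=1$ it is $\binom{2j}{j}4^{-j}\ge1/\sqrt{2Q}$, where $j=\lfloor Q/2\rfloor$. The expectation is the ratio of these two coefficients. ∎

### B. Statement and proof

**Theorem 2.** Fix arbitrary degrees, an arbitrary reference vector, and $J,\varepsilon>0$. Draw the code at random and use the fields (2). Put $N=8(J+3\varepsilon\ln n)+2$. Then for all $\lambda\ge0$,

$$\mathbb P\Big[K>N\big(\tfrac12\log_2(8n)+\lambda\big)\Big]\le N2^{-\lambda}+n^{-2},\qquad \mathbb EK\le\tfrac N2\log_2(8n)+1 .$$

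The idea is to find, on every frustrated cycle, places where the cycles can be cut and reconnected without changing any message.

*Proof.* We identify each edge with its socket. Orient each cycle of $x^*$ by an independent fair coin. An undecided variable $i$ then leads from a socket $i^-$ (its tail) to a socket $i^+$ (its head). Each check on a cycle has one entrance socket and one exit socket.

*Step 1: marks and types.* Given numbers $w_i$ on the undecided variables, consider the following linear system for numbers $\zeta_e$ on the sockets of the cycles:

$$\zeta_{\mathrm{exit}(a)}=-\kappa_a\,\zeta_{\mathrm{entrance}(a)},\qquad \zeta_{i^-}+\zeta_{i^+}=w_i . \tag{11}$$

On a cycle $C$, the map from the entrance values to $(w_i)_{i\in C}$ has determinant $1-\prod_{a\in C}\kappa_a=2$. So the solution is unique, and each $\zeta_e$ has the form $\frac12\sum_{i\in C}\pm w_i$.

Let $\theta$ be the solution for $w_i=\tau_i$, and let $g$ be the solution for $w_i=\tau_i\xi_i$. Then $\theta_e\in\frac12\mathbb Z$, and almost surely $g_e\ne0$. By (10), on the cycles we have

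$$-u_e=h_e=\theta_e+\varepsilon g_e . \tag{12}$$

Call an undecided variable $i$ *marked* if $g_{i^-}g_{i^+}>0$. In that case both numbers have the sign of $\tau_i$ and modulus less than $\xi_i$. The *type* of a marked variable is the pair $(\tau_i,\theta_{i^-})$.

Around a cycle, the first relation in (11) gives $\prod_ig_{i^-}g_{i^+}=\prod_a\big(-\kappa_a\,g_{\mathrm{entrance}(a)}^2\big)$. Comparing signs,

$$(-1)^{\#\{\text{marked variables on }C\}}=\prod_{a\in C}\kappa_a . \tag{13}$$

Thus a cycle is frustrated exactly when it carries an odd number of marks.

*Step 2: a change of variables.* Describe the outcome by a record $\omega$. Its discrete part consists of the graph, the pattern $x=x^*$ and the orientation. Its continuous part consists of the $\xi_i$ of the decided variables and the values of $g$ at the entrance sockets. The remaining $\xi_i$ are recovered from (11).

For a fixed discrete part, this change of variables has Jacobian $2^K$. The orientation has probability $2^{-K}$, so the two factors cancel. With respect to counting measure times Lebesgue measure, $\omega$ therefore has density

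$$\mathrm{const}\cdot\exp\Big(-\sum_i\xi_i\Big) \tag{14}$$

on a set $\Omega$. By Theorem 1(c), up to a null set, $\Omega$ consists of the records such that $x$ is a pattern of the graph, all $\xi_i$ are positive, and $x$ is the sign vector of the beliefs at some fixed point.

*Step 3: rewiring.* Fix a type $T=(\tau_0,\theta_0)$. Let $I$ be the set of marked variables of type $T$, and let $K_T$ be the number of cycles that meet $I$.

Given a permutation $\pi$ of $I$, move the head of each $i\in I$ to the socket $\pi(i)^+$, and keep the rest of the record unchanged. The undecided variables still form oriented cycles. Call $\pi$ *admissible* if each new cycle carries an odd number of marks. We claim that an admissible $\pi$ produces a record in $\Omega$ with the same density.

The decided variables do not move, so the $\kappa_a$ are unchanged. The numbers $g_e$ stay on their sockets, and the variables of $I$ remain marked. By (13) the new cycles are frustrated, so $x$ is a pattern of the new graph. For $i\in I$ we have

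$$\theta_{i^-}+\theta_{\pi(i)^+}=\theta_0+(\tau_0-\theta_0)=\tau_0,\qquad \xi_i'=\tau_0\big(g_{i^-}+g_{\pi(i)^+}\big)>0 .$$

The first identity shows that $\theta$ still solves (11), so the types and the set $I$ are unchanged. The second gives the new perturbations. They are positive, and their sum over $I$ is unchanged.

By (12), the new field of $i$ is $s_i'=h_{i^-}+h_{\pi(i)^+}$. Keep every message $u_e$ on its socket. Since $u=-h$ on the cycles,

$$s'_i+u_{\pi(i)^+}=h_{i^-},\qquad s_i'+u_{i^-}=h_{\pi(i)^+}.$$

Every check thus receives the same fields as before. Hence $u$ is a fixed point of the new instance, with the same beliefs. This proves the claim.

*Step 4: counting.* Admissible rewirings can be composed and reversed, and they change only the discrete part of the record. Up to a null set, they partition $\Omega$ into finite classes on which the density (14) is constant. Conditionally on its class, the record is uniform.

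Suppose $I$ is nonempty, and detach the heads of its variables. The cycles meeting $I$ break into $|I|$ directed segments, which depend only on the class. Reattaching the heads amounts to choosing a permutation of these segments. Call a segment odd if it contains an odd number of marks. The class then corresponds exactly to the permutations of Lemma 2, and $K_T$ is the number of cycles of the permutation. Therefore

$$\mathbb E\,2^{K_T}\le\sqrt{8n}\qquad\text{for every type }T. \tag{15}$$

Every cycle carries a mark, so $K\le\sum_TK_T$. For a marked variable, (12) and $|u_e|\le J$ give $|\theta_{i^-}|\le J+\varepsilon\xi_i$. Except with probability $n^{-2}$, all $\xi_i$ are at most $3\ln n$. The types that occur then belong to a fixed set of at most $N$ elements.

The tail bound follows from (15), Markov's inequality and a union bound. The bound on the mean follows from (15), Jensen's inequality and $K\le n$. ∎

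### C. Consequence for the closest vector problem

Let $\Delta-1$ be the largest distance, counted in variables, between two checks of the same component. We turn $\hat\sigma$ into a codeword $\tilde\sigma$ as follows. In each component, pair up the violated checks and flip the variables along shortest paths. If one check is left over, the component contains a leaf, since otherwise the product of its checks would be identically $1$. We then flip a shortest path from that check to a leaf, including the leaf.

**Corollary.** Let $\varepsilon=n^{-2}$, let $J$ be an integer, and let $n$ be large. If $J\ge2\Delta$ and $\max_i\xi_i\le3\ln n$, then

$$d(\tilde\sigma)\le d_{\min}+JK .$$

In a standard ensemble take $J=\lceil C\ln n\rceil$, with $C$ a large enough constant. Then for every reference vector, with high probability,

$$K=O(\log^2n),\qquad d(\tilde\sigma)-d_{\min}=O(\log^3n),\qquad d_{\min}=\tfrac12(n+E^B)+O(\log^3n).$$

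Polynomially many iterations of (5) suffice to find $\tilde\sigma$.

*Proof.* For large $n$ we have $\varepsilon\sum_i\xi_i<1/2$, and in particular $|s_i|\le2$. Each path raises the field energy by at most $4\Delta\le2J$ and removes at least one violation. So $E_J(\tilde\sigma)\le E^B+2JK$, while every codeword has energy at least $E^B$.

On codewords, $E_J$ differs from $2d-n$ by less than $1/2$. Since $d$ and $JK$ are integers, the first assertion follows. The others follow from $\Delta=O(\log n)$, Theorem 2 with $\lambda=\log_2n$, and Theorem 1(d) with $\delta=1/n$. ∎

## V. The distortion of random cycle codes

Take a standard ensemble in which the fraction of checks of degree $k$ tends to $p_k$, and let $\tau$ be uniformly random. Put

$$P(z)=\sum_kp_kz^k,\qquad \rho(z)=\frac{P'(z)}{P'(1)},\qquad \alpha=\lim\frac mn=\frac2{P'(1)} .$$

The rate is $1-\alpha$.

### A. Replica Symmetric solutions

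An *RS solution* with parameters $J\le\infty$ and $\varepsilon\ge0$ is a symmetric law $\mu$ on $\mathbb R$ that is reproduced by (3). Here the input messages are independent with law $\mu$, the fields are independent with law (2), and the number of inputs has generating function $\rho$. For finite $J$ a solution exists, by Schauder's theorem applied to the symmetric laws on $[-J,J]$. The energy of a solution is

$$\mathcal E(\mu)=\alpha\,\mathbb EE_a+\mathbb E|s+u+u'| ,$$

where the check $a$ has degree law $(p_k)$ and all fields and messages are independent.

For $\varepsilon=0$, put $U=|u|$ and $H=|s+u|$, and let $q(r)=\mathbb P[U>r]$ and $z(r)=\mathbb P[H>r]$. The variable $H$ is distributed as $U+1$ or $|U-1|$ with equal probabilities. The RS equation therefore reads $q(r)=\rho(z(r))\,\mathbb I[r<J]$, with

$$z(r)=\begin{cases}\frac12\big(q(r-1)+q(r+1)\big),&r\ge1,\\[2pt] 1-\frac12\big(q(1-r)-q(1+r)\big),&\text{almost every }r\in(0,1).\end{cases} \tag{16}$$

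**Lemma 3.** For $\varepsilon=0$ and any $J\le\infty$, every RS solution satisfies $q(r+1)\le q(r)^2$ for $r\ge0$, and $q(r)<1/3$ for $r\ge1$.

*Proof.* We have $q\le\rho(z)\le z^2$ and $z(r+1)\le q(r)$, which gives the first bound. For $r\ge1$ it follows that $t=\sqrt{q(r)}$ satisfies $2t\le1+t^4$. So either $t=1$, or $t^3+t^2+t\le1$ and hence $t^2<1/3$. If $q(r)=1$, then $z(r)=1$ and so $q(r+1)=1$. Iterating contradicts $q(r)\to0$. ∎

The factor graph with its fields converges locally to a random tree. Call a random assignment of spins or messages on this tree *invariant* if the decorated tree is unimodular [17]. Subsequential local limits of assignments on the finite graphs are invariant.

An RS solution also defines an invariant fixed point of (3), as in [16]. Feed independent messages of law $\mu$ into the boundary of a ball, and compute the messages inside it by (3). The RS equation makes these laws consistent as the ball grows, and their description does not depend on the root.

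**Lemma 4.** Let $u$ be an invariant fixed point with integrable messages. Let $\sigma$ be an invariant configuration, satisfying all checks if $J=\infty$. Then the mean Bethe energy of $u$ per variable is at most the mean energy of $\sigma$ per variable. Equality holds if the beliefs are almost surely nonzero and $\sigma=\operatorname{sign}b$.

*Proof.* Couple $u$ and $\sigma$ independently given the tree and its fields. The pair is invariant. Take the expectation of (8) at a root check. For an integrable edge quantity $X$, unimodularity gives $\alpha\,\mathbb E\sum_{e\in\partial a}X_e=\mathbb E(X_e+X_{\bar e})$, where the right side is evaluated at a root variable. This identity replaces the summation that led to (9). In the equality case, use the actual joint law of $u$ and $\sigma$. Then $\sigma$ is optimal at every check, and (8) and (9) are equalities. ∎

### B. Statement and proof

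Let $\mathcal S$ be the set of sequences $1\ge q_0\ge q_1\ge\cdots$ that tend to zero and satisfy $q_\ell=\rho(z_\ell)$ for all $\ell\ge0$, where

$$z_0=1-\frac{q_1-q_2}2,\qquad z_1=1-\frac{q_0-q_3}2,\qquad z_\ell=\frac{q_{\ell-2}+q_{\ell+2}}2\quad(\ell\ge2).$$

By (16), these are the RS solutions with $J=\infty$ and $\varepsilon=0$ that are supported on $\frac12\mathbb Z$, written as $q_\ell=\mathbb P[U>\ell/2]$. The integer solutions are those with $q_{2j}=q_{2j+1}$ for all $j$.

**Theorem 3.** The distortion converges, and

$$\lim_{n\to\infty}\frac{\mathbb E\,d_{\min}}n=\max_{q\in\mathcal S}\mathcal D(q),\qquad \mathcal D(q)=\frac14\Big(q_0q_1+\sum_{\ell\ge0}\big[\alpha P(z_\ell)-q_\ell q_{\ell+2}\big]\Big).$$

*Proof.* Write $e_n=2\,\mathbb Ed_{\min}/n-1$.

*Lower bound.* Let $\mu$ be any RS solution with $J=\infty$ and $\varepsilon=0$. It is integrable by Lemma 3. Apply Lemma 4 to its fixed point and to a subsequential limit of closest codewords. This gives $\mathcal E(\mu)\le\liminf e_n$.

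*Upper bound.* Fix $J<\infty$ and $\varepsilon>0$, and take an RS solution $\mu_{J,\varepsilon}$. Its beliefs $s+u+u'$ are almost surely nonzero, because $s$ has a density and is independent of $u$ and $u'$. Their signs form an invariant configuration of energy $\mathcal E(\mu_{J,\varepsilon})$.

Apply Lemma 4 to this configuration and to a subsequential limit of fixed points on the finite graphs. This gives $\limsup\mathbb EE^B/n\le\mathcal E(\mu_{J,\varepsilon})$. By (6) and Theorem 2, the same bound holds for $\mathbb E\min E_J/n$.

Removing the perturbation changes $\mathbb E\min E_J/n$ by at most $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $\mu_{J,\varepsilon}$ converges. By continuity of (3), the limit $\mu_J$ is an RS solution for $\varepsilon=0$. For the unperturbed fields we obtain

$$\limsup_n\ \mathbb E\min E_J/n\le\mathcal E(\mu_J). \tag{17}$$

We next pass to hard constraints. A ground state of $E_J$ has energy at most $n$, so it violates $v\le n/J$ checks, and $v$ is even. In an expander, a ball of radius $r$ contains at least $\min((1+c)^r,m/2)$ checks. Hence among any $j\ge2$ checks, two are at distance $O(\ln(2m/j))$. Pairing the violated checks greedily, we reach a codeword after

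$$O\Big(\sum_{j\le v}\ln\frac{2m}j\Big)=O\Big(\frac{n\ln J}J\Big)$$

flips, for large $J$. With (17), this gives $\limsup e_n\le\mathcal E(\mu_J)+O(\ln J/J)$.

By Lemma 3, the laws $\mu_J$ are tight and uniformly integrable. Along a subsequence they converge to a solution $\mu_\infty$ for $J=\infty$, and $\mathcal E(\mu_J)\to\mathcal E(\mu_\infty)$. Together with the lower bound,

$$\lim_ne_n=\mathcal E(\mu_\infty)=\max_\mu\mathcal E(\mu), \tag{18}$$

where the maximum is over all RS solutions with $J=\infty$ and $\varepsilon=0$.

*Reduction to half-integers.* Let $\mu$ be such a solution. The signs of the messages are uniform given their moduli. So, with independent copies,

$$\mathcal E(\mu)=-2\,\mathbb EH+\alpha\,\mathbb E\min(H_1,\dots,H_k)+\mathbb E\max(H,U).$$

Using $\mathbb EH=\mathbb E\max(U,1)$ and $\max(H,U)=H+U-\min(H,U)$, we get

$$1+\mathcal E(\mu)=\int_0^1q(r)\,dr+\int_0^\infty\big[\alpha P(z(r))-z(r)q(r)\big]\,dr. \tag{19}$$

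For $0<r<1/2$, define a sequence $q^{(r)}$ by $q^{(r)}_{2j}=q(j+r)$ and $q^{(r)}_{2j+1}=q(j+1-r)$. By (16), $q^{(r)}\in\mathcal S$ for almost every $r$. Every sequence in $\mathcal S$ is summable by Lemma 3, and the definition of $z_\ell$ gives

$$\sum_\ell z_\ell q_\ell=q_0+q_1-q_0q_1+\sum_\ell q_\ell q_{\ell+2}.$$

Cutting the integrals in (19) into intervals of length $1/2$ therefore yields

$$\frac{1+\mathcal E(\mu)}2=2\int_0^{1/2}\mathcal D\big(q^{(r)}\big)\,dr . \tag{20}$$

For the law associated with $q\in\mathcal S$, the right side is $\mathcal D(q)$. So by (18), $\mathcal D(q)$ is at most the limiting distortion. For $\mu=\mu_\infty$, equation (20) expresses the limiting distortion as an average of such values. The maximum is therefore attained and equals the limit. ∎

### C. The discrepancy at high rates

Suppose all checks have degree $k$. The source violates about half of them, and one flip repairs at most two. The distortion is thus at least $1/(2k)$.

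Now take an integer solution, so that $q_0=q_1$. Lemma 3 gives $z_2\le2/3$, and hence $q_2\le(2/3)^{k-1}$. The equation $q_0=(1-(q_0-q_2)/2)^{k-1}$ then implies $q_0=O(\ln k/k)$. Since $P(z_\ell)\le q_\ell$ and $\sum_\ell q_\ell=O(q_0)$, we obtain $\mathcal D(q)=O(\ln^2k/k^2)$.

For large $k$, every integer solution therefore underestimates the distortion, and the maximizer in Theorem 3 puts mass on non-integer fields. A numerical evaluation, which is not used in any proof, indicates that the integer solution first becomes linearly unstable at $k=5$. This is the rate $0.6$ above which the discrepancy was seen in [1].

## VI. Conclusion

On a cycle code with generic fields, the only obstruction to the exactness of damped Max-Sum is a set of disjoint frustrated cycles. On a random code these cycles can be reconnected without changing the messages, so their number is governed by random permutations. In the standard ensembles the cavity equations are consequently exact up to $O(\log^3n)$ on a typical instance. The limiting distortion is given by an RS solution with half-integer fields, and no replica symmetry breaking is needed to obtain it.

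We do not know whether $O(\log^3n)$ is sharp. One logarithm comes from Lemma 2, one from the number of types, and one from the repair. The bound on the number of iterations has not been optimized. The arguments are specific to binary codes; over larger fields, minimum-weight decoding of cycle codes is NP-hard [6].

## Appendix A: Number of iterations

We prove Theorem 1(d). Write $x=x^*$ and assume that $s$ is generic.

*Isolation.* Fix all fields except $s_i$. Since $x_i$ takes only three values, the minimum energy of a pattern is a minimum of at most three affine functions of $s_i$. It has at most two breakpoints. The density of $s_i$ is at most $1/\varepsilon$, so $s_i$ lies within $2n\gamma$ of a breakpoint with probability at most $8n\gamma/\varepsilon=\delta/n$.

Suppose this happens for no $i$. Then $x$ remains a minimizer when any single field is shifted by $\pm2n\gamma$. The set of fields for which $x$ is a minimizer is convex, so it contains every $s'$ with $\|s'-s\|_\infty\le2\gamma$.

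Choose a generic $s'$ with $s'_i=s_i$ on undecided variables and $\gamma\le x_i(s_i-s_i')\le2\gamma$ on decided ones. Let $u',h',b'$ be a fixed point for $s'$. By Theorem 1(c), $\operatorname{sign}b'=x$.

*Comparison.* Let $u=u^t$ with $t\ge(30nJ/\gamma)^2$. By (7), $\|u-\Phi(u)\|_\infty\le\eta$, where $\eta=\gamma/(10n)$. A *state* is a pair $(e,\sigma)$, where $e$ is an original edge, $\sigma=\pm1$ and $\sigma x_e\ge0$. Put $\phi(e,\sigma)=\sigma(u'_e-u_e)$. We claim that

$$\phi\le2n\eta\quad\text{on all states}. \tag{21}$$

Given a state $(e,\sigma)$, Lemma 1(2) and (5) provide an assignment $\sigma^*$ at the check of $e$ that is optimal for $h'$ and has $\sigma_e^*=\sigma$. Let $f\ne e$ minimize $\sigma_f^*h_f$. By Lemma 1(1) and (2),

$$\phi(e,\sigma)\le\eta+\sigma_f^*(h'_f-h_f).$$

If $f$ belongs to a leaf, original or auxiliary, the right side is at most $\eta$. Otherwise $(\bar f,\sigma_f^*)$ is a state, which we call the successor, and

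$$\phi(e,\sigma)\le\eta-\gamma\,\mathbb I[x_f\ne0]+\phi(\bar f,\sigma_f^*). \tag{22}$$

Suppose some state has $\phi>2n\eta$. We can then follow successors for $2n$ steps, and $\phi$ stays positive. There are at most $2n$ edges, so some edge repeats; consider the first repetition. The sign is the same at both visits, because $\phi$ is positive at both.

Sum (22) between the two visits. Since $2n\eta<\gamma$, no decided variable is traversed. The walk therefore goes exactly once around a cycle of $x$, and at each check the sign is multiplied by $\kappa_a$. The cycle is frustrated, so the sign is reversed. This contradiction proves (21).

*Thresholding.* For a decided variable, (21) gives $x_ib_i\ge x_ib'_i+\gamma-4n\eta>\gamma/2$. For an undecided variable both signs give states, so $|b_i|\le4n\eta<\gamma/2$. ∎
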